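# A Pointwise Proof of Linear Solvability for Rényi Control Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham and Todorov showed that a risk-sensitive Markov decision process with a Rényi control cost has a Bellman equation that can be made linear, for every real risk parameter $\alpha$. The result rests on a variational formula. Existing proofs of that formula use Lagrange multipliers, Hölder's inequality or related convexity inequalities, and they leave $\alpha=0,1$ to limits or to separate arguments. We give a simpler proof. After adding a constant to the value function, we compare it with a log-likelihood ratio, one state at a time. The only estimate is that $ue^y-p$ has the sign of $y-\log(p/u)$. This one comparison covers all real $\alpha$ and all feasible supports, and it shows that the optimal control is unique.

## 1 INTRODUCTION

The minimization over controls is what makes Bellman equations hard to solve. In linearly solvable MDPs (**LMDPs**) (Todorov, 2009) and in path-integral control (Kappen, 2005), it can be done in closed form, and a change of variables then leaves a linear equation. Dvijotham and Todorov (2011) extended this to a family of risk-sensitive problems, the $\alpha$-**RLCs**. The difficulty in their main theorem is the formula

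$$\min_u\ \Big\{\mathbb D_\alpha(p\,\|\,u)+\Psi^\alpha_u[f]\Big\}=\Psi^{\alpha-1}_p[f],$$

where $\mathbb D_\alpha$ is a Rényi divergence and $\Psi^\alpha_u[f]$ is the risk-sensitive average of $f$ under $u$.

This formula and its equivalents have been proved several times (Atar *et al.*, 2015; Berta *et al.*, 2017; Anantharam, 2018; Bleuler *et al.*, 2019). The proofs pass through inequalities for powers. These change direction at $\alpha=0$ and $\alpha=1$ and say nothing at those two values, although both are part of the theorem and $\alpha=0$ is the **LMDP** itself.

In this paper we replace powers by the function $\int_0^y e^{\alpha s}ds$, which is increasing for every $\alpha$. The formula then follows from the sign of one derivative. We use no convexity, no named inequality and no limit in $\alpha$. The value of $\alpha$ matters only when we unpack definitions.

Section 2 fixes the definitions. Section 3 states the main result (Theorem 1), reduces it to the variational formula (Theorem 2), and compares our argument with earlier ones. The Appendix proves Theorem 2 from scratch.

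## 2 BACKGROUND

### 2.1 NOTATION

The state space $\mathcal X$ is finite, $\mathcal P[\mathcal X]$ is the set of distributions on it, and $\operatorname{supp}[\pi]=\{x:\pi(x)>0\}$. Terms of weight zero are always omitted, so $\mathrm E_\pi[g]$ is a sum over $\operatorname{supp}[\pi]$. Define

$$\Psi^\beta_\pi[g]=\frac1\beta\log \mathrm E_\pi\big[e^{\beta g}\big]\quad(\beta\ne0),\qquad \Psi^0_\pi[g]=\mathrm E_\pi[g].$$

For a constant $c$ we have $\Psi^\beta_\pi[g+c]=\Psi^\beta_\pi[g]+c$. For every real $\beta$, let

$$\phi_\beta(y)=\int_0^y e^{\beta s}\,ds .$$

This strictly increasing function equals $(e^{\beta y}-1)/\beta$ if $\beta\neq0$, and $y$ if $\beta=0$. The definition of $\Psi$ can therefore be written as

$$\phi_\beta\big(\Psi^\beta_\pi[g]\big)=\mathrm E_\pi\big[\phi_\beta(g)\big].\tag{1}$$

We allow $g$ to take the values $\pm\infty$, with $e^{-\infty}=0$ and $\phi_\beta$ extended by its limits. Equation (1) holds whenever $\Psi^\beta_\pi[g]$ is finite.

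### 2.2 RISK SENSITIVE MDPs

Suppose that control $u$ in state $x$ costs $c(x,u)$ and draws the next state from $P(\cdot|x,u)$. The finite horizon (FH), first exit (FE) and infinite horizon average cost (IH) problems with risk parameter $\alpha$ have Bellman equations of the common form

$$v(x)+\bar c=\min_{u}\Big\{c(x,u)+\Psi^\alpha_{P(\cdot|x,u)}[v^+]\Big\}.\tag{2}$$

- In FH, $v=v_t$, $v^+=v_{t+1}$ and $\bar c=0$. The cost may depend on $t$, and $v_T$ is the final cost.
- In FE, $v^+=v$ and $\bar c=0$. The equation holds at non-terminal states, and $v$ is the final cost on the terminal set $\mathcal T$.
- In IH, $v^+=v$ and $\bar c$ is the optimal average cost.

Like Dvijotham and Todorov, we take (2) as the starting point (see Marcus *et al.*, 1997), and an optimal control means a minimizer in (2).

### 2.3 RÉNYI DIVERGENCES

**Definition 1.** Let $p,u\in\mathcal P[\mathcal X]$. Call $u$ *feasible* for $p$ at order $\alpha$ if their supports intersect and

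$$\operatorname{supp}[u]\subseteq\operatorname{supp}[p]\ \text{ when }\alpha\le0,\qquad \operatorname{supp}[p]\subseteq\operatorname{supp}[u]\ \text{ when }\alpha\ge1 .$$

For feasible $u$, let $H=\sum p(x)^\alpha u(x)^{1-\alpha}>0$, summed over the intersection of the supports, and set

$$\mathbb D_\alpha(p\,\|\,u)=\frac{\log H}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),$$

$$\mathbb D_1(p\,\|\,u)=\mathrm E_p\Big[\log\frac pu\Big],\qquad \mathbb D_0(p\,\|\,u)=\mathrm E_u\Big[\log\frac up\Big].$$

For infeasible $u$ the divergence is $+\infty$.

The normalization and the support conditions are those of Dvijotham and Todorov. We assume no property of $\mathbb D_\alpha$, not even nonnegativity.

## 3 LINEARLY SOLVABLE RISK SENSITIVE CONTROL

**Definition 2** (Dvijotham & Todorov, 2011). An $\alpha$-**RLC** is given by passive dynamics $\pi_0$, a real state cost $q$ and a parameter $\alpha\in\mathbf R$. The controls at $x$ are the distributions $u$ that are feasible for $\pi_0(\cdot|x)$, and

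$$P(\cdot|x,u)=u,\qquad c(x,u)=q(x)+\mathbb D_\alpha\big(\pi_0(\cdot|x)\,\|\,u\big).$$

The final costs are $v_T=q(\cdot,T)$ in FH and $v=q$ on $\mathcal T$ in FE.

**Theorem 1.** *Consider an $\alpha$-RLC and a real-valued $v$. If $\alpha\ne1$, put $z=e^{(\alpha-1)v}$ and $Q=e^{(\alpha-1)q}$. The Bellman equation (2) is equivalent to*

$$\begin{aligned}
\text{FH:}\quad& z_t(x)=Q(x,t)\,\mathrm E_{\pi_0(\cdot|x)}[z_{t+1}],\\
\text{FE:}\quad& z(x)=Q(x)\,\mathrm E_{\pi_0(\cdot|x)}[z],\\
\text{IH:}\quad& z(x)=Q(x)\,e^{-(\alpha-1)\bar c}\,\mathrm E_{\pi_0(\cdot|x)}[z].
\end{aligned}$$

*If $\alpha=1$, it is equivalent to*

$$\begin{aligned}
\text{FH:}\quad& v_t(x)=q(x,t)+\mathrm E_{\pi_0(\cdot|x)}[v_{t+1}],\\
\text{FE:}\quad& v(x)=q(x)+\mathrm E_{\pi_0(\cdot|x)}[v],\\
\text{IH:}\quad& v(x)+\bar c=q(x)+\mathrm E_{\pi_0(\cdot|x)}[v].
\end{aligned}$$

*The boundary conditions on $v$ are unchanged. For every $\alpha$ and in all three settings, the unique optimal control is*

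$$\pi^*(x'|x)=\frac{\pi_0(x'|x)\,e^{-v^+(x')}}{\mathrm E_{\pi_0(\cdot|x)}\big[e^{-v^+}\big]} .$$

*Proof.* Apply Theorem 2 of the Appendix with $p=\pi_0(\cdot|x)$ and $f=v^+$. It identifies $\pi^*(\cdot|x)$ as the only minimizer in (2), and turns (2) into

$$v(x)+\bar c=q(x)+\Psi^{\alpha-1}_{\pi_0(\cdot|x)}[v^+].$$

For $\alpha=1$ this is the stated equation. Otherwise, multiply by $\alpha-1$ and exponentiate. Both steps are reversible. □

### 3.1 HYPOTHESIS-TESTING INTERPRETATION

The proof of Theorem 2 follows the pattern of the lemma of Neyman and Pearson (1933). Among tests of the same size, the likelihood ratio test has the greatest power. One proves this by summing a pointwise inequality and cancelling the sizes.

Here $\Psi^\alpha_u$ plays the role of size and $\Psi^{\alpha-1}_p$ the role of power. We show that among functions with the same size as $\ell=\log(p/u)$, the function $\ell$ has the greatest power. Its power minus its size is $\mathbb D_\alpha(p\,\|\,u)$. Every real function can be brought to this size by adding a constant, so the comparison applies to every value function.

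### 3.2 CONNECTIONS TO PREVIOUS WORK

#### 3.2.1 Lagrange Multipliers

Dvijotham and Todorov (2011, Theorem 5) rescale $u$ to obtain a linear constraint and check that the transformed objective is convex. They then solve the stationarity equations and substitute the solution back. The orders $0$ and $1$ are reached by limits. We keep their idea of spending an invariance on a normalization, but apply it to $f$, and none of the other steps is needed.

#### 3.2.2 Hölder's Inequality and Other Variational Formulas

The shortest earlier route we know applies Hölder's inequality to

$$p^\alpha u^{1-\alpha}=\big(pe^{(\alpha-1)f}\big)^\alpha\big(ue^{\alpha f}\big)^{1-\alpha}.$$

Atar *et al.* (2015, Theorem 2.1) give a proof of this type for $\alpha\ne0,1$. They treat $\alpha>1$ and $0<\alpha<1$ with different exponents, and obtain $\alpha<0$ by reflection. To reach all of Theorem 1 this way, one needs Hölder's inequality in each range and the Gibbs inequality at $\alpha=0,1$. Uniqueness also requires their equality conditions. These inequalities are essentially the formula itself, so the work lies in their proofs.

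Bleuler *et al.* (2019, Theorem 1) treat an equivalent gambling problem, corresponding to $\alpha>0$, $\alpha\ne1$. They identify the gap in the inequality as another Rényi divergence and then invoke its positivity. Anantharam (2018) derives the formula from the Gibbs variational principle and a three-case characterization of $\mathbb D_\alpha$. In our argument, one derivative replaces all of these inputs and their case distinctions. Positivity of $\mathbb D_\alpha$ comes out as the instance $f=0$.

#### 3.2.3 Pointwise Optimization

The closest argument is that of Berta *et al.* (2017, Lemmas 1 and 3), read for commuting matrices. They optimize a sum coordinate by coordinate and use a rescaling to pass to the Rényi form. That passage takes the arithmetic-geometric mean inequality for $0<\alpha<1$ and Bernoulli's inequality for $\alpha>1$, and order $1$ has its own lemma. Birrell *et al.* (2021) also read the formula as an optimization over $f$, solved by the log-likelihood ratio, and prove it with Hölder's inequality.

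Thus neither pointwise optimization nor the role of $\ell$ originates here. Our scalar comparison is a form of Young's inequality, and (1) is the classical description of $\Psi$ as a quasi-arithmetic mean (Hardy *et al.*, 1952). Our contribution is to combine (1) with the normalization $\Psi^\alpha_u[f]=\Psi^\alpha_u[\ell]$. One of the two averages then cancels exactly, so no second inequality is needed, and nothing is divided by a quantity whose sign depends on $\alpha$.

## 4 CONCLUSIONS

Linear solvability of $\alpha$-**RLCs** follows from the fact that $ue^y-p$ changes sign once. The risk parameter enters the comparison only through the positive factor $e^{(\alpha-1)y}$. This is why a single argument serves risk-seeking, risk-neutral and risk-averse control, and why the optimal control has the same form in all three.

## 5 Appendix

**Theorem 2.** *Let $\alpha\in\mathbf R$, $p\in\mathcal P[\mathcal X]$ and $f:\mathcal X\to\mathbf R$. Every $u\in\mathcal P[\mathcal X]$ satisfies*

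$$\mathbb D_\alpha(p\,\|\,u)+\Psi^\alpha_u[f]\ \ge\ \Psi^{\alpha-1}_p[f],$$

*with equality if and only if $u=u^*:=pe^{-f}/\mathrm E_p[e^{-f}]$.*

*Proof.* The distribution $u^*$ is feasible, and an infeasible $u$ has infinite divergence, so let $u$ be feasible. Discard the states where $p$ and $u$ both vanish, and put $\ell=\log(p/u)\in[-\infty,\infty]$.

*Unpacking the definition.* By feasibility, $\ell=-\infty$ occurs only if $\alpha>0$, and $\ell=+\infty$ only if $\alpha<1$. Such states therefore contribute nothing to $\mathrm E_u[e^{\alpha\ell}]$ or $\mathrm E_p[e^{(\alpha-1)\ell}]$, and both expectations equal $H$. Hence

$$\mathbb D_\alpha(p\,\|\,u)=\Psi^{\alpha-1}_p[\ell]-\Psi^\alpha_u[\ell],\tag{3}$$

with both terms finite. Indeed, for $\alpha\ne0,1$ the right side is $\big(\frac1{\alpha-1}-\frac1\alpha\big)\log H$. For $\alpha=1$ and $\alpha=0$ we have $H=1$, and the right side is $\mathrm E_p[\ell]$ and $-\mathrm E_u[\ell]$ respectively.

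*Normalizing.* Adding a constant to $f$ changes neither the claim nor $u^*$, so assume

$$\Psi^\alpha_u[f]=\Psi^\alpha_u[\ell].\tag{4}$$

By (3), the inequality to be proved is now $\Psi^{\alpha-1}_p[\ell]\ge\Psi^{\alpha-1}_p[f]$.

*Comparing.* For each state $x$, let $h_x(y)=u(x)\,\phi_\alpha(y)-p(x)\,\phi_{\alpha-1}(y)$. Its derivative

$$h_x'(y)=e^{(\alpha-1)y}\big(u(x)e^y-p(x)\big)$$

has the sign of $y-\ell(x)$, also when $\ell(x)$ is infinite. So $h_x(f(x))\ge h_x(\ell(x))$, with equality only if $f(x)=\ell(x)$. Sum over $x$ and apply (1). The $\phi_\alpha$ terms cancel by (4), leaving

$$0\ \le\ \sum_x\big[h_x(f(x))-h_x(\ell(x))\big]=\phi_{\alpha-1}\big(\Psi^{\alpha-1}_p[\ell]\big)-\phi_{\alpha-1}\big(\Psi^{\alpha-1}_p[f]\big).$$

Since $\phi_{\alpha-1}$ is strictly increasing, the inequality follows, with equality exactly when $f=\ell$. Under (4), this is the same as $f-\ell$ being a finite constant, which says that $u=u^*$. □
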